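# Keep or Redraw: A Short Proof of the Hierarchical Generalization Bound for Multi-Response Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Amin, Ahrabian, Yin and Khanna bound the generalization gap of multi-response training by a prompt-level and a response-level Rademacher complexity. Their proof uses two symmetrization arguments, three applications of McDiarmid's inequality and a union bound. We derive the theorem from one identity and one concentration step. Toss a fair coin for every prompt and every response, keeping the item on tails and redrawing it on heads. The two Rademacher sums formed from these coins have total conditional mean equal to half the generalization gap. The proof is self-contained, including the concentration inequality. It also reduces the confidence term by a factor of more than three, and all three constants in the resulting bound are optimal.

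## 1 Introduction

Multi-response training (MRT) fits a model to $N_p$ prompts with $K$ responses each. Pairs that share a prompt are dependent, so the usual bound for $N_pK$ independent examples does not apply. The main theorem of Amin et al. [1, Theorem 4.2] shows that the response-level part of the uniform error is nevertheless controlled by a Rademacher sum over all $N_pK$ pairs.

Their proof treats the two sampling levels separately. It symmetrizes and concentrates the prompt-level error, then does the same for the response-level error conditionally on the prompts. This leaves a random complexity term, which needs a third concentration argument.

Our proof builds one random experiment and conditions on it in two ways. With the coins fixed, the modified data have their original distribution, which gives the two complexities. With the data fixed, the signed sums average to half the gap.

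The paper makes two contributions.

1. **A shorter proof.** We need no sign-swapping argument, conditional tail bound, concentration of a complexity, or union bound.
2. **A sharper statement.** The hypotheses and complexity terms are those of [1]. The confidence term is smaller, and no constant can be lowered further.

**Related Work.** Two-level Rademacher bounds appeared earlier in ranking [5] and domain generalization [6]. Applying McDiarmid's inequality once to whole blocks is also known; see Blanchard et al. [4]. Our identity is a two-level form of the single-loss identity of Wang and Mao [13], which builds on the supersample of Steinke and Zakynthinou [11]. What we add is a two-level coupling that produces exactly the complexities of [1], and the resulting proof of their theorem. Appendix A compares the arguments.

## 2 Multi-Response Training

**Sampling model.** The prompts $X=(x_i)_{i\le N_p}$ are i.i.d. with law $P(x)$. Given $X$, the responses $Y=(y_{ij})_{i\le N_p,\,j\le K}$ are independent, with $y_{ij}\sim P(\cdot\mid x_i)$. The sample $S=(X,Y)$ therefore consists of $N_p$ independent *blocks* $z_i=(x_i,y_{i1},\dots,y_{iK})$.

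For a loss $\ell(\theta;x,y)\in[0,B]$ indexed by $\theta\in\Theta$, put

$$
g_\theta(x)=\mathbb E_{y\mid x}\,\ell(\theta;x,y),\qquad
\mathcal L(\theta)=\mathbb E_x\, g_\theta(x),\qquad
\widehat{\mathcal L}(\theta)=\frac1{N_pK}\sum_{i,j}\ell(\theta;x_i,y_{ij}).
$$

**Complexities.** With independent uniform signs $\sigma_i,\sigma_{ij}\in\{\pm1\}$, independent of $S$, let

$$
R_{\mathrm p}=\mathbb E\sup_\theta\frac1{N_p}\sum_i\sigma_i\,g_\theta(x_i),
\qquad
R_{\mathrm r}=\mathbb E\sup_\theta\frac1{N_pK}\sum_{i,j}\sigma_{ij}\,\ell(\theta;x_i,y_{ij}).
$$

In the notation of [1], $R_{\mathrm p}=\mathfrak R_{N_p}(\mathcal G)$ and $R_{\mathrm r}=\mathbb E_X[\mathfrak R_{N_pK}(\mathcal F\mid X)]$. As is implicit there, the suprema are taken to be measurable. This is automatic for countable $\Theta$.

## 3 Why Does the Bound Hold? A Keep-or-Redraw Identity

**The coupling.** Let each sign decide whether its item is kept or redrawn:

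$$
\tilde x_i=\begin{cases}x_i,&\sigma_i=-1,\\ \text{a fresh draw from }P(x),&\sigma_i=+1,\end{cases}
\qquad
\tilde y_{ij}=\begin{cases}y_{ij},&\sigma_{ij}=-1,\\ \text{a fresh draw from }P(\cdot\mid x_i),&\sigma_{ij}=+1.\end{cases}
$$

The fresh draws are independent given $S$ and the signs. A response is always redrawn at its *original* prompt $x_i$. Define

$$
U_\theta=\frac1{N_p}\sum_i\sigma_i\,g_\theta(\tilde x_i),
\qquad
W_\theta=\frac1{N_pK}\sum_{i,j}\sigma_{ij}\,\ell(\theta;x_i,\tilde y_{ij}).
$$

We write $\mathbb E[\,\cdot\mid S]$ for the integral over the signs and fresh draws with $S$ held fixed.

**Lemma 3.1 (Keep-or-redraw identity).** *We have $\mathbb E\sup_\theta U_\theta=R_{\mathrm p}$ and $\mathbb E\sup_\theta W_\theta=R_{\mathrm r}$. Moreover, for every $S$ and $\theta$,*

$$
\mathcal L(\theta)-\widehat{\mathcal L}(\theta)=2\,\mathbb E[\,U_\theta+W_\theta\mid S\,].\tag{1}
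$$

**From the identity to the bound.** Taking suprema in (1) bounds the expected worst-case gap. Its fluctuations are controlled by the independence of the blocks alone.

**Theorem 3.2 (Hierarchical uniform bound).** *Let $0\le\ell\le B$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*

$$
\mathcal L(\theta)-\widehat{\mathcal L}(\theta)\le 2R_{\mathrm p}+2R_{\mathrm r}+B\sqrt{\frac{\log(1/\delta)}{2N_p}}.\tag{2}
$$

Theorem 4.2 of [1] is the same statement with the last term replaced by the larger quantity

$$
3B\sqrt{\frac{\log(4/\delta)}{2N_p}}+B\sqrt{\frac{\log(4/\delta)}{2N_pK}},
$$

so it follows for all $N_p$, $K$ and $\delta$. The complete proof is in Appendices B.1–B.3.

## 4 Can the Bound Be Tightened? Optimal Constants

The next result is not used in the proof of Theorem 3.2.

**Proposition 4.1 (Optimality).** *Suppose $a,b,c\ge0$ are absolute constants such that Theorem 3.2 always holds with right-hand side*

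$$
aR_{\mathrm p}+bR_{\mathrm r}+cB\sqrt{\frac{\log(1/\delta)}{2N_p}}.
$$

*Then $a\ge2$, $b\ge2$ and $c\ge1$.*

Thus no coefficient in (2) can be reduced, even at the cost of increasing the other two. The proof is in Appendix B.4.

## 5 Conclusion

The sampling hierarchy enters the bound only through the expected gap, where one coupling handles both levels. A single concentration step over blocks then gives the theorem of [1] with optimal constants.

## A Extended Related Work

**Level-by-level proofs.** Chen, Liu and Ma [5] study the same sampling scheme, with queries and documents in place of prompts and responses. Deshmukh et al. [6] separate between-domain from within-domain error, and apply concentration and symmetrization to each. Birrell [3, Lemma 3.3] bounds the expected deviation in two stages when the inner variable is independent of the outer one.

**Concentration over blocks.** Blanchard et al. [4] apply the standard i.i.d. bound [2] to whole blocks, which gives the confidence term in (2). Their complexity uses one sign and one observation per block, so it does not decrease with $K$.

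The shortest route to (2) that we can assemble from these works combines block concentration with two ghost-sample symmetrizations, one of them conditional. Each symmetrization moves a ghost expectation outside a supremum, inserts signs by a swap argument, and splits the result into two suprema. Lemma 3.1 replaces both chains with a direct computation of means. It still uses fresh draws, but the signs are present from the start.

| Proof | Argument for the mean | Concentration steps | Union bound |
|---|---|---|---|
| Amin et al. [1] | two symmetrizations | 3 | yes |
| [1] with the block step of [4] | two symmetrizations | 1 | no |
| This paper | identity (1) | 1 | no |

**Signs that select data.** In [11], random bits select the training set from a sample of twice the size. Wang and Mao [13] observe that an algorithm's expected gap is twice the correlation between the selection signs and the losses on one column of that supersample. This is the one-level counterpart of (1). Two-level supersamples are used for mutual-information bounds in [10, 12]. A related idea, comparing an empirical process with a randomly weighted one through the positive parts of the weights, appears in Fromont's work on the bootstrap [7].

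## B Theoretical Appendix

### B.1 Concentration Tool

We use one classical inequality [8, 9] and include its standard proof.

**Lemma B.1 (Bounded differences).** *Let $z_1,\dots,z_n$ be independent. Let $f(z_1,\dots,z_n)$ be measurable and change by at most $d>0$ when one argument changes. Then $\mathbb P(f-\mathbb Ef\ge t)\le e^{-2t^2/(nd^2)}$ for all $t>0$.*

*Proof.* Let $\xi$ take values in an interval of length $d$, and put $\psi(\lambda)=\log\mathbb Ee^{\lambda\xi}$. Then $\psi''(\lambda)$ is the variance of $\xi$ under the law reweighted by $e^{\lambda\xi}$. This is at most $d^2/4$, because $\xi$ stays within $d/2$ of the midpoint. Taylor's theorem gives $\psi(\lambda)\le\lambda\mathbb E\xi+\lambda^2d^2/8$.

Let $f_k$ be $f$ with $z_{k+1},\dots,z_n$ integrated out. For fixed $z_1,\dots,z_{k-1}$, the variable $f_k$ lies in an interval of length $d$ and has mean $f_{k-1}$. Hence $\mathbb Ee^{\lambda f_k}\le e^{\lambda^2d^2/8}\,\mathbb Ee^{\lambda f_{k-1}}$. Iterating gives $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{n\lambda^2d^2/8}$. Apply Markov's inequality with $\lambda=4t/(nd^2)$. ∎

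### B.2 Proof of Lemma 3.1 (Keep-or-Redraw Identity)

*Fix the signs.* Redrawing a fixed set of independent variables from their own laws preserves their joint law. So, for every value of the signs, $\tilde X$ has the law of $X$ and $(X,\tilde Y)$ has the law of $(X,Y)$. Averaging over the signs gives $\mathbb E\sup_\theta U_\theta=R_{\mathrm p}$ and $\mathbb E\sup_\theta W_\theta=R_{\mathrm r}$.

*Fix the sample.* Each item is redrawn with sign $+1$ or kept with sign $-1$, each with probability $\frac12$. Therefore

$$
\begin{aligned}
2\,\mathbb E[\sigma_i\,g_\theta(\tilde x_i)\mid S]&=\mathcal L(\theta)-g_\theta(x_i),\\
2\,\mathbb E[\sigma_{ij}\,\ell(\theta;x_i,\tilde y_{ij})\mid S]&=g_\theta(x_i)-\ell(\theta;x_i,y_{ij}).
\end{aligned}
$$

Adding the two lines cancels $g_\theta(x_i)$, and averaging over $i,j$ gives (1). ∎

### B.3 Proof of Theorem 3.2 (Hierarchical Uniform Bound)

Let $\Delta=\sup_\theta\bigl(\mathcal L(\theta)-\widehat{\mathcal L}(\theta)\bigr)$. By (1), $\Delta\le2\,\mathbb E[\sup_\theta U_\theta+\sup_\theta W_\theta\mid S]$, so

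$$
\mathbb E\Delta\le2R_{\mathrm p}+2R_{\mathrm r}.
$$

Replacing one of the $N_p$ independent blocks changes every $\widehat{\mathcal L}(\theta)$, and hence $\Delta$, by at most $B/N_p$. Lemma B.1 gives

$$
\mathbb P(\Delta\ge\mathbb E\Delta+t)\le e^{-2N_pt^2/B^2}.
$$

The right-hand side equals $\delta$ at $t=B\sqrt{\log(1/\delta)/(2N_p)}$, which proves (2). ∎

### B.4 Proof of Proposition 4.1 (Optimality)

Let $x$ and $y$ be independent and uniform on $[0,1]$, and let $B=1$. Almost surely all sampled values are distinct. Define $\Delta$ as in B.3. In the first two examples, $\theta$ ranges over the finite subsets of $[0,1]$ and $\delta=\frac12$.

*Prompt coefficient.* Take $\ell=\mathbf 1\{x\notin\theta\}$. Then $\mathcal L\equiv1$, and choosing $\theta$ to be the set of sampled prompts gives $\Delta=1$. The loss at each sampled prompt can be set freely to $0$ or $1$, so

$$
R_{\mathrm p}=\tfrac12,\qquad R_{\mathrm r}=\mathbb E\Bigl(\frac1K\sum_j\sigma_{1j}\Bigr)_+\le K^{-1/2}.
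$$

Letting $N_p,K\to\infty$ forces $a\ge2$.

*Response coefficient.* Take $\ell=\mathbf 1\{y\notin\theta\}$. The same reasoning gives $\Delta=1$ and $R_{\mathrm r}=\frac12$. Since $g_\theta\equiv1$, we have $R_{\mathrm p}=0$. Letting $N_p\to\infty$ forces $b\ge2$.

*Confidence coefficient.* Take the single loss $\ell=\mathbf 1\{x\le\frac12\}$, for which both complexities vanish. By the central limit theorem, $2\sqrt{N_p}\,\Delta$ converges in law to a standard normal variable $Z$. With $\delta=e^{-t^2/2}$, the assumed bound yields $\mathbb P(Z>ct)\le e^{-t^2/2}$ for every $t>0$. Since $t^{-2}\log\mathbb P(Z>ct)\to-c^2/2$ as $t\to\infty$, we get $c\ge1$. ∎
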